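# A Finiteness Result for the Kullback Leibler Minimax Circle over a Finite Observation Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The capacity of a compact experiment is the radius of the smallest Kullback Leibler circle around the model, and every optimal prior is carried by the members lying on this circle. We ask how many members can remain on the circle as the sample size grows. For iid observations in a finite space, and for irreducible finite Markov chains with a fixed initial state, we prove that only finitely many members can lie on the circles of all sample sizes in a given infinite set. No regularity of the family is assumed beyond compactness. It follows that the Shannon optimal priors of an infinite family of this kind become asymptotically orthogonal to every fixed prior, including Jeffreys' prior. For comparison, we show that a unit covariance Normal family whose mean runs through a smooth simple closed curve has a prior that is optimal for infinitely many sample sizes exactly if the curve is a helix. Examples show that with $m\ge 3$ outcomes Jeffreys' prior can be exactly optimal for the sample sizes $1,\dots,m-2$, and that the finiteness result fails for countably many outcomes.

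## 1 Introduction

A minimax procedure is often found by making its risk constant. For the Binomial family under squared error loss this succeeds at every sample size, see [HL50]. Under Kullback Leibler loss it succeeds asymptotically: B. Clarke and A. Barron showed in [CB94] that, in the interior of a smooth model, Jeffreys' prior makes the risk constant up to a term tending to zero. This paper is about whether that term can vanish exactly.

We use the geometric description given by J. Krob and H. R. Scholl in [KS97]. Let $P_\theta^n$ be the distribution of a sample of size $n$, let $P_\varphi^n$ be the mixture under a prior $\varphi$, and let $\mathbb K$ be the Kullback Leibler distance. The information rate and the capacity are

$$\mathcal I_n(\varphi)=\int \mathbb K(P^n_\theta,P^n_\varphi)\,\varphi(d\theta),\qquad \mathcal C_n=\max_\varphi \mathcal I_n(\varphi).$$

The maximizing priors are called (Shannon) optimal. They all have the same mixture $P_n^*$. The whole model lies within distance $\mathcal C_n$ of this centre, and the optimal priors are carried by the members at distance exactly $\mathcal C_n$. We write $\Gamma_n$ for the set of these least favorable members.

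In the Binomial, truncated Poisson and truncated Geometric families computed in [KS97], the set $\Gamma_n$ consists of isolated points. But a curve in the simplex may itself be a Kullback Leibler circle, and then all its points belong to $\Gamma_1$. With enough outcomes, a curve can even lie on its minimax circle for any prescribed finite set of sample sizes (Example 1). So we ask:

*Can infinitely many members of a family lie on the minimax circle at every sample size?*

For a finite observation space the answer is no, even if only an infinite set of sample sizes is prescribed (Theorem 1). The proof has two steps. Equality of the risks defines an algebraic set, which lies above the graph of the entropy because the capacity grows sublinearly. A transcendence theorem of J. Ax [Ax71] then shows that such a set touches the graph at only finitely many points.

This has a consequence for the use of Jeffreys' prior as a substitute for the optimal priors. In smooth models these converge weakly to Jeffreys' prior, by a theorem of Scholl [Sch98]. We show that, for every infinite compact family over a finite observation space, their variational distance from any fixed prior tends to its largest possible value (Theorem 2).

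Section 2 contains these results, for iid and for Markov observations. Section 3 treats closed curves in the Normal location family, where an optimal prior can be independent of the sample size, and determines when this happens. The last section gives examples.

## 2 The Minimax Circle for Growing Sample Size

Throughout this section $X$ is a set with $m<\infty$ elements.

**Definition 1:** *We consider two kinds of* **sources** *$p$.*

1. *An iid source is a probability vector $p$ on $X$, and $P_p^n$ is its $n$-fold product.*
2. *A Markov source is an irreducible stochastic matrix $p$ on $X$, and $P_p^n$ is the distribution of $(X_1,\dots,X_n)$ for the chain started at $X_0=x_0$. The state $x_0$ is the same for all sources.*

*A* **family** *$\mathcal P$ is a nonempty compact set of sources of one kind. Priors are Borel probability measures on $\mathcal P$. The* **least favorable set** *for the sample size $n$ is*

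$$\Gamma_n:=\{p\in\mathcal P:\kappa_n(p)=\mathcal C_n\},\qquad\text{where }\ \kappa_n(p):=\mathbb K(P_p^n,P_n^*).$$

We need two standard facts, see [Gal68] and [KS97, Lemmas 1 and 2]. They also hold for the experiments in Sections 3 and 4. First, for every distribution $Q$ of the sample,

$$\int \mathbb K(P_p^n,Q)\,\varphi(dp)=\mathcal I_n(\varphi)+\mathbb K(P_\varphi^n,Q).\tag{1}$$

Second, $\varphi$ is optimal if and only if $\mathbb K(P^n_p,P^n_\varphi)$ is bounded by a constant that it attains for $\varphi$-almost all $p$. The constant is then $\mathcal C_n$.

In particular $\varphi(\Gamma_n)=1$ for every optimal prior. Since $\kappa_n$ is finite on $\mathcal P$, every $P_p^n$ is carried by the support of $P_n^*$. Hence $\kappa_n$ is continuous and $\Gamma_n$ is compact.

**Lemma 1:** *For every family $\mathcal P$ the following holds.*

1. *$\mathcal C_n\le m^2\log(n+1)$.*
2. *If $\mathcal P$ has at least $k$ members, then $\liminf_n\mathcal C_n\ge\log k$.*
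3. *If $\varphi$ is optimal for the sample size $n$, then $\varphi(\{p\})\le e^{-\mathcal C_n}$ for all $p$.*

**Proof:** Divide $X^n$ into classes according to the letter counts or, for Markov sources, the transition counts. There are at most $(n+1)^{m^2}$ classes, and $P_p^n$ is constant on each. Let $Q$ choose a class uniformly and then one of its elements uniformly. Then $P_p^n\le(n+1)^{m^2}Q$, and (1) gives the first statement.

By the law of large numbers, the counts distinguish $k$ given sources with error probability tending to zero. Fano's inequality for the uniform prior on these sources gives the second statement.

Finally, if $w=\varphi(\{p\})>0$, then $P_n^*\ge wP_p^n$, so $\mathcal C_n=\kappa_n(p)\le-\log w$. ■

The next lemma is the core of the paper. It uses two published theorems, whose combination is familiar from diophantine geometry.

**(A)** *Let $y_1,\dots,y_r$, $r\ge1$, be real analytic functions on an open interval, no nontrivial rational linear combination of which is constant. Then $\mathbb R(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+1$ over $\mathbb R$* [Ax71, Theorem 3].

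**(B)** *Every set definable in the real field with exponentiation is a finite union of real analytic cells* [Wil96], [DM94]. In particular, an infinite definable set contains a nonconstant real analytic arc.

Let a finite set $E$ be divided into nonempty blocks $E_a$, $a\in A$. Put

$$\Delta:=\Big\{p\in(0,\infty)^E:\sum_{e\in E_a}p_e=1\text{ for all }a\Big\},\qquad H_a(p):=-\sum_{e\in E_a}p_e\log p_e,$$

and $H:=(H_a)_{a\in A}$. For iid sources there will be a single block. For Markov sources the blocks will be the rows of the matrix.

**Lemma 2:** *Let $\pi_a$, $a\in A$, be rational functions on $\mathbb R^E$ that are defined and positive on $\Delta$. Let $V\subseteq\mathbb R^E\times\mathbb R^A$ be the common zero set of a collection of real polynomials. Suppose that*

$$g(p,h):=\sum_a\pi_a(p)\big(h_a-H_a(p)\big)\ge0\qquad\text{for all }(p,h)\in V\text{ with }p\in\Delta.$$

*Then the set $\{p\in\Delta:(p,H(p))\in V\}$ is finite.*

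For a single block, this says that an algebraic set lying above the graph of the entropy touches it only finitely often.

**Proof:** Suppose the set is infinite. By Hilbert's basis theorem it is definable in the sense of (B). So it contains a nonconstant analytic arc $p(s)$, with $s$ in an open interval $J$. Put $h(s):=H(p(s))$. Inside the field of real meromorphic functions on $J$, consider

$$F_0:=\mathbb R(p)\subseteq F:=\mathbb R(p,h),$$

with transcendence degrees $k_0\le k$ over $\mathbb R$.

Among the functions $\log p_e$, choose a maximal collection $y_j=\log p_{e_j}$, $j=1,\dots,r$, that is linearly independent over $\mathbb Q$ modulo constants. Then $r\ge1$ and

$$\log p=c+By\tag{2}$$

with $c\in\mathbb R^E$ and a rational matrix $B$ of rank $r$. We will find at least $k$ independent linear equations for $y$ over $F$. For vectors $v,w$ of meromorphic functions write

$$\langle v,w\rangle:=\sum_a\pi_a(p)\sum_{e\in E_a}p_ev_ew_e.$$

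The coefficients belong to $F_0$ and are positive on $J$. Thus $\langle v,v\rangle=0$ implies $v=0$.

*Equations from tangency.* Let $\partial$ be an $\mathbb R$-linear derivation of $F_0$, and define $u\in F_0^r$ by $u_j:=\partial p_{e_j}/p_{e_j}$. By (2), a positive integer power of each $p_e$ is a constant times a Laurent monomial in the $p_{e_j}$. Applying $\partial$ logarithmically gives

$$\partial p_e=p_e\,(Bu)_e\qquad\text{for all }e\in E.\tag{3}$$

So $u$ determines $\partial$. The derivations of $F_0$ form an $F_0$-vector space of dimension $k_0$. Hence the vectors $u$ form a subspace $U\subseteq F_0^r$ of dimension $k_0$.

Let $\mathfrak p$ be the prime ideal of polynomials vanishing on the arc $(p(s),h(s))$, and let $W$ be its real zero set. Then $W\subseteq V$, and all block sums of $p$ equal one on $W$. By the Jacobian criterion, $(p(s),h(s))$ is a nonsingular point of $W$ for all $s$ outside a discrete set. Near such a point $W$ is a manifold of dimension $k$, whose tangent space is the common kernel of the differentials of the elements of $\mathfrak p$, see [BCR98, Section 3.3].

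Since the characteristic is zero, $\partial$ extends to a derivation of $F$. Apply it to the identities $f(p,h)=0$, $f\in\mathfrak p$. This shows that $(\partial p,\partial h)(s)$ is tangent to $W$ for all $s$ outside a discrete set.

Now $g$ is nonnegative on $W$ near the arc, and it vanishes on the arc. Therefore its differential annihilates this tangent vector. Each difference $h_a-H_a(p)$ is zero on the arc, so the derivatives of the $\pi_a$ do not contribute, and we obtain

$$\sum_a\pi_a(p)\Big(\partial h_a+\sum_{e\in E_a}(1+\log p_e)\,\partial p_e\Big)=0.$$

By (2) and (3) this implies $\langle Bu,By\rangle\in F$. Consider the space of linear forms

$$L_1:=\{\langle Bu,B\,\cdot\,\rangle:u\in U\}.$$

It has dimension $k_0$ over $F_0$, because $\langle Bu,Bu\rangle\ne0$ for $u\ne0$. Every form in $L_1$ takes a value in $F$ at $y$.

*Equations from the entropies.* Let $\mathbf 1_a$ be the indicator vector of $E_a$. Let $L_2$ be the $F_0$-span of the forms $\lambda_a:=\langle\mathbf 1_a,B\,\cdot\,\rangle$. By (2),

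$$\lambda_a(y)=-\pi_a(p)h_a-\langle\mathbf 1_a,c\rangle.$$

Thus the values at $y$ of a basis of $L_2$ lie in $F$ and generate $F$ over $F_0$. In particular $\dim L_2\ge k-k_0$.

*Independence.* For $u\in U$, equation (3) gives

$$\lambda_a(u)=\pi_a(p)\sum_{e\in E_a}\partial p_e=0.$$

So if the form $\langle Bu,B\,\cdot\,\rangle$ belongs to $L_2$, then it vanishes at $u$, which forces $u=0$. Hence $L_1\cap L_2=\{0\}$ and $\dim(L_1+L_2)\ge k$.

Linear forms that are independent over $F_0$ remain independent over $F$. So $y$ satisfies at least $k$ independent linear equations over $F$, and $F(y)$ has transcendence degree at most $k+(r-k)=r$ over $\mathbb R$. But $F(y)$ contains all $y_j$ and all $e^{y_j}=p_{e_j}$. This contradicts (A). ■

We can now answer the question of the introduction. Condition 4 below shows that the obstruction applies to all strategies with sublinear risk, Bayes or not.

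**Theorem 1: Finiteness Theorem**
*Let $T$ be a nonempty set of sources of one kind over the finite set $X$, as in Definition 1. The following are equivalent.*

1. *$T$ is finite.*
2. *There is a family for which $T\subseteq\Gamma_n$ for all sufficiently large $n$.*
3. *There is a family for which $T\subseteq\Gamma_n$ for infinitely many $n$.*
4. *There are an infinite set $S\subseteq\mathbb N$, distributions $Q_n$ on $X^n$, and real numbers $c_n$ with $c_n/n\to0$ along $S$, such that*
$$\mathbb K(P_p^n,Q_n)=c_n\qquad\text{for all }p\in T,\ n\in S.$$

*In particular, $\bigcap_{n\in S}\Gamma_n$ is finite for every family and every infinite $S\subseteq\mathbb N$.*

**Proof:** If $T$ is finite, take $\mathcal P=T$. The case of one member is trivial. If there are $k\ge2$ members, then $\mathcal C_n>\log(k-1)$ for large $n$ by Lemma 1. A prior that omits a member has information rate at most $\log(k-1)$. So an optimal prior charges every member, which proves 2.

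Clearly 2 implies 3. By Lemma 1, condition 3 implies 4 with $Q_n=P_n^*$ and $c_n=\mathcal C_n$.

Assume 4. There are only finitely many possibilities for the set $E$ of positions at which a source has positive entries. So we may suppose that $E$ is the same for all $p\in T$. The sources with this pattern form a set $\Delta$ as in Lemma 2. The distributions $P_p^n$, $p\in\Delta$, have a common support, and $Q_n$ is positive on it for $n\in S$ because $c_n$ is finite.

By the chain rule for entropy,

$$\mathbb K(P_p^n,Q_n)=R_n(p)-\sum_aN_{n,a}(p)H_a(p),\qquad p\in\Delta,\ n\in S.\tag{4}$$

Here $R_n(p):=-\sum_xP_p^n(x)\log Q_n(x)$, summed over the common support, is a polynomial in $p$.

In the iid case $N_{n,a}=n$, and we put $\pi_a=1$. In the Markov case $N_{n,a}(p)$ is the expected number of visits to the state $a$ at the times $0,\dots,n-1$, which is also a polynomial. By irreducibility, $N_{n,a}(p)/n$ tends to the stationary probability $\pi_a(p)$. By Cramer's rule this is a rational function, and it is defined and positive on $\Delta$.

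Replace the entropies in (4) by free variables and define

$$V:=\Big\{(p,h):R_n(p)-\sum_aN_{n,a}(p)h_a=c_n\ \text{ for all }n\in S\Big\}.$$

Then $(p,H(p))\in V$ for every $p\in T$. For any $(p,h)\in V$ with $p\in\Delta$, equation (4) gives

$$\sum_aN_{n,a}(p)\big(h_a-H_a(p)\big)=\mathbb K(P_p^n,Q_n)-c_n\ge-c_n,\qquad n\in S.$$

Dividing by $n$ and letting $n\to\infty$ in $S$, we obtain the hypothesis of Lemma 2. Hence $T$ is finite. ■

The sets $\Gamma_n$ might still be large and merely move around as $n$ grows. The next theorem excludes this in the sense of measure.

**Theorem 2:** *Let $\mathcal P$ be a family as in Definition 1. For each $n$ let $\varphi_n$ be any optimal prior for the sample size $n$.*

1. *For every finite Borel measure $\mu$ on $\mathcal P$ without atoms, $\mu(\Gamma_n)\to0$.*
2. *If $\mathcal P$ is finite, then $\varphi_n$ tends to the uniform prior.*
3. *If $\mathcal P$ is infinite, then for every fixed prior $\psi$,*
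$$\sup_{B\text{ Borel}}|\varphi_n(B)-\psi(B)|\longrightarrow1.$$

*In particular, if one prior is optimal for infinitely many sample sizes, then the family is finite and the prior is uniform.*

**Proof:** For the first statement we use an intersection principle of Erdős, Kestelman and Rogers [EKR63], and include an argument for it. Suppose $\mu(\Gamma_n)\ge\delta>0$ along a subsequence. We may assume that along it the indicators of $\Gamma_n$ converge weakly in $L^2(\mu)$ to a Borel function $f\ge0$. Then $\int f\,d\mu\ge\delta$.

Call a compact set $G$ good if $G\subseteq\{f>0\}$ and $\mu(G)>0$. Good sets exist by inner regularity. Since $\mu$ has no atoms, each good set contains two disjoint good sets. Also, if $G$ is good, then $G\cap\Gamma_n$ is good for all large $n$ in the subsequence, because $\mu(G\cap\Gamma_n)\to\int_Gf\,d\mu>0$.

By induction we find $n_1<n_2<\cdots$ and, at stage $j$, a collection of $2^j$ disjoint good subsets of $\Gamma_{n_j}$, with two inside each set of the preceding stage. Every nested sequence of these compact sets has a common point. So $\bigcap_j\Gamma_{n_j}$ is uncountable, contrary to Theorem 1.

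If $\mathcal P$ has exactly $k$ members, then the entropy of $\varphi_n$ lies between $\mathcal C_n$ and $\log k$. By Lemma 1 it tends to $\log k$, which proves the second statement.

If $\mathcal P$ is infinite, then $\mathcal C_n\to\infty$. Given $\varepsilon>0$, choose a finite set $Y$ outside which the atoms of $\psi$ have total mass at most $\varepsilon$. Lemma 1 gives

$$\varphi_n(\Gamma_n\setminus Y)\ge1-|Y|e^{-\mathcal C_n}\longrightarrow1.$$

The first statement, applied to the atomless part of $\psi$, gives $\limsup_n\psi(\Gamma_n\setminus Y)\le\varepsilon$. This proves the third statement. ■

For analytic curves, closed ones included, the isolated maxima observed in [KS97] are the rule for large samples.

**Corollary 1:** *Let $\theta\mapsto p(\theta)$ be a real analytic map from $[0,1]$ into the probability vectors on the finite set $X$, and let $\mathcal P$ be its image, with iid observations. For all sufficiently large $n$ the set $\Gamma_n$ is finite, so every optimal prior has finite support.*

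**Proof:** We may suppose that the map is not constant. Those coordinates that do not vanish identically have finitely many zeros. Removing these zeros from $(0,1)$ leaves finitely many open intervals $J$, and each $p(J)$ is infinite. By Theorem 1, for large $n$ the analytic function $\kappa_n(p(\theta))-\mathcal C_n$ vanishes identically on none of them.

Its zeros in $J$ can then accumulate only at an endpoint $\theta_0$. Near $\theta_0$ the function has the form $\alpha(\theta)+\beta(\theta)\log|\theta-\theta_0|$, with $\alpha,\beta$ analytic at $\theta_0$. If $\beta\equiv0$, the zeros do not accumulate. Otherwise the zeros near $\theta_0$ satisfy $\log|\theta-\theta_0|=-\alpha/\beta$. They cannot accumulate in this case either, since a meromorphic function is either bounded near $\theta_0$ or grows like a negative power of $|\theta-\theta_0|$. ■

We compare these statements with earlier work. Over a finite observation space *some* optimal prior always has finite support [Gal68]. This does not bound $\Gamma_n$, as Example 1 shows. Discreteness of optimal priors has been studied for many particular models, going back to [Smi71], [BBM89] and [Zha94]; see [FBZ+26] for a recent account of the Binomial family. For the full simplex, Q. Xie and A. Barron showed that the Jeffreys mixture fails to be asymptotically minimax because of the boundary [XB97]. Theorems 1 and 2 need neither a boundary nor a smooth parametrization.

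The closest question we know of was treated by Bartlett, Grünwald, Harremoës, Hedayati and Kotłowski [BGH+13]. They determined the one-dimensional exponential families in which Jeffreys' prior is exactly optimal for every horizon. Their criterion is worst case conditional regret, and their proof uses higher order Laplace expansions. Ours is the expected risk, for arbitrary compact families over a finite space.

Theorem 2 is a statement about priors. Over a finite space a mixture need not determine its prior, and we do not decide whether the centres $P_n^*$ of an infinite family can be the marginals of a single process.

## 3 Closed Curves in the Normal Family

With continuous observations, invariance can make the risk constant at every sample size, see for instance [LB04]. We show that for smooth simple closed curves of Normal means this is the only way in which an optimal prior can be independent of the sample size.

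Let $\gamma:\mathbb R/\ell\mathbb Z\to\mathbb R^d$ be a $C^\infty$ embedding with $|\gamma'|=1$. The observations are iid with distribution $N(\gamma(s),I)$. Jeffreys' prior is $\sigma(ds)=ds/\ell$.

**Definition 2:** *The curve is a* **closed helix** *if*

$$\gamma(s)=z+\sum_{k\in\Lambda}r_k\big(v_k\cos(2\pi ks/\ell)+w_k\sin(2\pi ks/\ell)\big),$$

*where $z\in\mathbb R^d$, $\Lambda$ is a finite set of positive integers, $r_k>0$, and the vectors $v_k,w_k$, $k\in\Lambda$, are orthonormal.*

These are the closed screw lines of [NS41]. For $d\le3$ they are circles.

The sample mean is sufficient. With $t=1/n$, the risk of the Jeffreys mixture is therefore

$$\rho_t(s):=\mathbb K\Big(N(\gamma(s),tI),\int N(\gamma(a),tI)\,\sigma(da)\Big).$$

Put $D(a,b):=|\gamma(a)-\gamma(b)|^2$ and $\dot D:=(\partial_a+\partial_b)D$. The function $\dot D$ measures how a chord changes when it slides along the curve. The following lemma relates it to the risk. It uses Gaussian integration by parts, as in the proof of the Sudakov–Fernique inequality in [Cha05].

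**Lemma 3:** *If $\dot D\equiv0$, then $\rho_t$ is constant for every $t>0$. If for some integer $j\ge1$ and a smooth periodic function $e$,*

$$\dot D(a,b)=e(b)(a-b)^j+O(|a-b|^{j+1})$$

*uniformly, then $t^{1-j/2}\rho_t'(s)$ is bounded uniformly in $s$ and $0<t\le1$, and*

$$\lim_{t\to0}t^{1-j/2}\rho_t'(s)=\tfrac14\,e(s)\,\mathbb E\,\eta^j,\qquad\eta\sim N(0,2).$$

**Proof:** Let $Z$ be standard Normal in $\mathbb R^d$. Put $v(h):=\gamma(s+h)-\gamma(s)$ and $\dot v:=\partial_sv$. Then

$$\rho_t(s)=-\mathbb E\log\frac1\ell\int_{-\ell/2}^{\ell/2}\exp\Big(\frac{Z\cdot v(h)}{\sqrt t}-\frac{|v(h)|^2}{2t}\Big)\,dh.$$

Given $Z$, let $h,h'$ be independent with density proportional to the integrand. Write $[\,\cdot\,]_Z$ for the expectation over them. Differentiation under the expectation is allowed, since for fixed $t$ the $s$-derivative of the exponent is $O(1+|Z|)$. It gives

$$\rho_t'(s)=-t^{-1/2}\,\mathbb E[Z\cdot\dot v(h)]_Z+t^{-1}\,\mathbb E[v(h)\cdot\dot v(h)]_Z.$$

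Integration by parts in $Z$ gives

$$\mathbb E[Z\cdot\dot v(h)]_Z=t^{-1/2}\,\mathbb E\big[\dot v(h)\cdot(v(h)-v(h'))\big]_Z.$$

Hence $\rho_t'(s)=t^{-1}\mathbb E[\dot v(h)\cdot v(h')]_Z$. Symmetrize in $h,h'$ and use

$$2v(h)\cdot v(h')=D(s+h,s)+D(s+h',s)-D(s+h,s+h').$$

We obtain

$$\rho_t'(s)=\frac1{4t}\,\mathbb E\big[\dot D(s+h,s)+\dot D(s+h',s)-\dot D(s+h,s+h')\big]_Z.\tag{5}$$

This proves the first assertion.

Now substitute $h=\sqrt t\,u$ and $h'=\sqrt t\,u'$. Since $\gamma$ is an embedding, there is $c>0$ with $c|h|\le|v(h)|\le|h|$ for all $s$ and $|h|\le\ell/2$. So the exponent lies between $-|Z||u|-u^2/2$ and $|Z||u|-c^2u^2/2$.

For $t\le1$, the normalizing integral in $u$ is therefore at least a constant times $e^{-|Z|}$. For $|u|\ge4|Z|/c^2$ the exponent is at most $-c^2u^2/4$. Consequently

$$[\,|u|^j\,]_Z\le(4|Z|/c^2)^j+Ce^{|Z|},\tag{6}$$

with $C$ independent of $s$ and $t$. The expression inside the brackets in (5), divided by $t^{j/2}$, is $O(|u|^j+|u'|^j)$. This proves the uniform bound.

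As $t\to0$, the same quotient tends to $e(s)\big(u^j+u'^j-(u-u')^j\big)$. The exponent tends to $\xi u-u^2/2$, where $\xi=Z\cdot\gamma'(s)\sim N(0,1)$. We apply dominated convergence, first for fixed $Z$ and then in $Z$ using (6). In the limit $u$ and $u'$ are, given $\xi$, independent $N(\xi,1)$ variables. Each of $u$, $u'$ and $u-u'$ then has the distribution $N(0,2)$, which gives the stated limit. ■

**Theorem 3:** *For the family $N(\gamma(s),I)$ over a smooth simple closed curve $\gamma$ in $\mathbb R^d$, the following are equivalent.*

1. *Some prior is optimal for infinitely many sample sizes.*
2. *Jeffreys' prior is optimal for every sample size.*
3. *The curve is a closed helix.*

**Proof:** For a closed helix $\dot D\equiv0$. So $\rho_t$ is constant by Lemma 3, and $\sigma$ is optimal. Thus 3 implies 2, and 2 implies 1.

Let $\varphi$ be optimal for all $n$ in an infinite set $S$. We first show that $\varphi=\sigma$. Let $e_j(b)$ be the Taylor coefficient of $h^j$ in $\dot D(b+h,b)$. It is the derivative in $b$ of the corresponding coefficient of $D(b+h,b)=h^2+O(|h|^3)$. So $e_0=e_1=e_2=0$, and Lemma 3 with $j=3$ shows that the oscillation of $\rho_t$ is $O(\sqrt t)$.

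By (1), for $n\in S$,

$$0\le\mathcal I_n(\varphi)-\mathcal I_n(\sigma)=\int\rho_{1/n}\,d(\varphi-\sigma)-\mathbb K(P^n_\varphi,P^n_\sigma).$$

Hence $\mathbb K(P_\varphi^n,P_\sigma^n)\to0$ along $S$. By Pinsker's inequality, the variational distance between the two distributions of the sample mean tends to zero. These distributions converge weakly to the images of $\varphi$ and $\sigma$ under $\gamma$. Thus $\varphi=\sigma$.

By the optimality criterion and continuity, $\rho_{1/n}$ is now constant for every $n\in S$. Suppose that some $e_j$ does not vanish identically, and take the least such $j$. The symmetry $\dot D(a,b)=\dot D(b,a)$ forces $j$ to be even. Then $\mathbb E\,\eta^j>0$, and Lemma 3 contradicts $\rho'_{1/n}\equiv0$. So all derivatives of $\dot D$ vanish on the diagonal.

For $i,k\ge1$ it follows that

$$\frac d{ds}\big(\gamma^{(i)}(s)\cdot\gamma^{(k)}(s)\big)=-\tfrac12\,\partial_a^i\partial_b^k\dot D(s,s)=0.$$

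The Gram matrix of $\gamma',\dots,\gamma^{(d+1)}$ is therefore constant. It is also singular, so a fixed nontrivial linear combination of these derivatives vanishes identically. Thus $\gamma$ solves a linear differential equation with constant coefficients and is analytic. Then $\dot D$ is analytic too, and hence $\dot D\equiv0$.

So $D(a,b)$ depends only on $a-b$. Translate the curve so that $\int\gamma\,d\sigma=0$. Averaging $D(a,b)$ over $b$ shows that $|\gamma|$ is constant. Hence $\gamma(a)\cdot\gamma(b)$ also depends only on $a-b$. The Fourier coefficients $\hat\gamma_k\in\mathbb C^d$ then satisfy $\hat\gamma_k\cdot\hat\gamma_l=0$ for $k+l\ne0$, where the product is bilinear. For $k\ge1$ this says that the real and imaginary parts of $\hat\gamma_k$ are orthogonal and of equal length, and that the planes they span for different $k$ are orthogonal. Only finitely many of them can be nonzero, so $\gamma$ is a closed helix. ■

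## 4 Examples

**Example 1: Finitely many sample sizes do not suffice.** Let $1\le N\le m-2$. We construct a compact analytic manifold of dimension $m-1-N$ in the open simplex, on which Jeffreys' prior is optimal for all $n\le N$.

Let $H$ be the entropy and $s_j(p):=\sum_xp_x^j$. Consider the map

$$\Psi:=(H,s_2,\dots,s_N)$$

on the part of the simplex where $H>\log(m-1)$. By Rolle's theorem, a nontrivial linear combination of $1,t,\dots,t^{N-1},\log t$ has at most $N$ positive zeros. So the gradients of $s_1,\dots,s_N,H$ are independent at every point with distinct coordinates, and $\Psi$ has rank $N$ there. The image of $\Psi$ thus has interior points, and by Sard's theorem it contains a regular value.

Let $\mathcal P$ be the corresponding level set. It is an analytic manifold of the stated dimension. It is compact because $H\le\log(m-1)$ on the boundary of the simplex.

Both $\mathcal P$ and its Jeffreys prior $\sigma$, the normalized volume of the Fisher metric, are invariant under permutations of $X$. Therefore

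$$\mathbb K(P_p^n,P_\sigma^n)+nH(p)=-\sum_{x\in X^n}P_p^n(x)\log P_\sigma^n(x)$$

is a symmetric polynomial of degree $n$ in $p$. For $n\le N$ it is a polynomial in $s_1,\dots,s_N$, so it is constant on $\mathcal P$. Hence $\sigma$ is optimal for these $n$, and

$$\Gamma_1=\dots=\Gamma_N=\mathcal P.$$

Nevertheless $\sigma(\Gamma_n)\to0$ by Theorem 2. For $N=m-2$ the family is a finite union of closed curves.

**Example 2: The observation space must be finite.** Let $\theta$ range over the Cantor set $\{0,1\}^{\mathbb N}$. An observation is the pair $(i,\theta_i)$, where $i\ge1$ is drawn with probability $2^{-i}$. This experiment is compact, and its densities with respect to the measure with weights $2^{-i-1}$ are bounded by $2$.

Under the fair coin tossing prior, the likelihood ratio of $P_\theta^n$ to the mixture is $2^M$, where $M$ is the number of distinct indices observed. The distribution of $M$ does not depend on $\theta$. So this prior is optimal for every $n$, and every member is always least favorable.

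**Example 3: The risk must be sublinear.** For $m\ge3$, take a strictly positive probability vector $q$ and a small $c>0$. The set $T=\{p:\mathbb K(p,q)=c\}$ is infinite, and $\mathbb K(P_p^n,P_q^n)=nc$ on $T$ for every $n$. So the requirement $c_n/n\to0$ in Theorem 1 cannot be dropped.

**Example 4: A finite family with a common optimal prior need not be symmetric.** Let $\theta=(b_0,b_1,b_2)\in\{0,1\}^3$. Every observation reveals $b_0$. If $b_0=0$, it reveals both remaining bits with probability $1/2$, and otherwise neither. If $b_0=1$, it reveals one of them, chosen by a fair coin, together with its index.

In both cases each of $b_1,b_2$ is known after $n$ observations with probability $1-2^{-n}$. Under the uniform prior every member therefore has the risk $(3-2^{1-n})\log2$, and this prior is optimal for all $n$.

However, a member with $b_0=0$ is orthogonal to exactly four other members, while a member with $b_0=1$ is orthogonal to five. So no group of symmetries of the experiment acts transitively. In contrast to Theorem 3, the last assertion of Theorem 2 cannot be strengthened to include symmetry.
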